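\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1\,\|\,#2]}
\newcommand{\ER}[2]{D_{\mathrm{er}}[#1\,\|\,#2]}
\newcommand{\FI}[2]{D_{\mathrm{F}}[#1\,\|\,#2]}
\newcommand{\DI}[2]{D_{\infty}[#1\,\|\,#2]}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\Grp}{\mathbb{G}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}

\begin{document}
\title{Fisher Information Is the Price of\\ Fast Channel Simulation}
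\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample from a target $Q$ can be communicated in about $\KL{Q}{P}$ bits using a shared coding distribution $P$, but general schemes need exponentially many density evaluations to do so.
We determine what is possible with fewer evaluations when the sender can sample from $Q$.
First, we give a polynomial-time scheme that needs only one sample and an unnormalised density.
For standard Gaussian $P$, its code length is at most half the relative Fisher information, up to a factor arbitrarily close to one and a logarithmic term.
No factorisation, convexity or mixing assumption is made on $Q$.
We then find the exact first-order trade-off between sample complexity and code length.
Let $K$ bound the relative entropy and let $F \gg K$ bound half the Fisher information, both in bits.
In high dimension, with $2^{sK}$ queries and total variation error $\epsilon$, the minimax code length is $(1-\epsilon\max\{s,1\})_+F+o(F)$.
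Thus, the two sides of the Gaussian logarithmic Sobolev inequality are the worst-case costs of slow and of fast channel simulation.
Under a Diffie--Hellman assumption, the Fisher bound stays sharp even when the sender has a full description of the target.
\end{abstract}

\section{Introduction}
\noindent
In one-shot channel simulation, Alice holds a target distribution $Q$ and shares a coding distribution $P$ and some randomness with Bob.
Her message must enable him to output a sample from $Q$.
About $\KL{Q}{P}$ bits suffice \cite{harsha,sfrl}, and the main obstacle to using this fact in data compression is the cost of computing the message \cite{survey}.
\par
Flamich and Wells \cite{fw} studied this cost when an error of $\epsilon$ in total variation is allowed.
They showed that depth-limited A* coding \cite{astar} keeps the optimal code length while evaluating an unnormalised density ratio only $2^{(\KL{Q}{P}+\Oh(1))/\epsilon}$ times.
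This nearly matches a lower bound of Block and Polyanskiy \cite{bp}.
They also sharpened a hardness theorem of Agustsson and Theis \cite{at}, and asked which structural assumptions permit a smaller sample complexity.
\par
Both of these lower bounds say that Alice cannot \emph{sample} from $Q$, and both would hold if communication were free.
In applications, she usually can sample.
What does the \emph{coding} cost on its own?
\par
Existing fast schemes answer this for special targets.
They treat unimodal ratios on the line \cite{astar,gprs} or memoryless channels \cite{polar,rowan}, or they cut the problem into small pieces \cite{havasi,diffc}.
The last approach needs the conditional law of each piece given the earlier ones.
For a general target, computing that law is a high-dimensional integration problem.
We avoid it with one observation: Alice need not send the sample she holds.
She can instead start a sweep of the Gibbs sampler at that sample and send the result.
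It has law $Q$, and its successive conditional laws are one-dimensional slices of the density.
\par
\textit{Contributions.}
We show that this idea is optimal in the worst case, including its leading constant.
Write $\FI{Q}{P}$ for half the relative Fisher information in bits.
\begin{enumerate}
\item For every fixed $\eta>0$, we give a scheme with a fixed polynomial runtime that uses one sample from $Q$ and an unnormalised density.
For standard Gaussian $P$, it sends at most $(1+\eta)\FI{Q}{P}$ bits on average, plus a logarithmic term.
The same holds with the smaller erasure divergence, in which form the result also covers finite product spaces (Theorem~\ref{thm:sweep}).
\item We determine the minimax code length for targets with $\KL{Q}{P}\le K$ and $\FI{Q}{P}\le F$, where $K=o(F)$ and the dimension is large.
With $2^{sK}$ queries for samples or density values, it is
\begin{align*}
\big(1-\epsilon\max\{s,1\}\big)_+\,F+o(F)
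\end{align*}
(Theorem~\ref{thm:main}).
Hence $2^K$ queries do essentially no better than polynomially many.
Beyond that, the code length falls linearly in $s$, and it becomes $o(F)$ exactly at the exponent $s=1/\epsilon$ of Flamich and Wells.
The converse allows arbitrary encoders and decoders.
\item Under a standard assumption on bilinear groups, we show that the Fisher bound cannot be improved in polynomial time even if Alice is given efficient programs for sampling from $Q$ and for its normalised density (Theorem~\ref{thm:crypto}).
\end{enumerate}

\section{Background}
\noindent
\textit{Notation.}
We write $\log$ for the binary logarithm and $\ln$ for the natural one.
The symbols $\wedge$ and $\vee$ denote minimum and maximum, $a_+=a\vee0$, and $[M]=\{1,\dots,M\}$.
The standard Gaussian measure on $\Reals^n$ is $\gamma_n$, and $\varphi$ is the density of $\gamma_1$.
Throughout, $P=P_1\otimes\dots\otimes P_n$ and $r=dQ/dP$.
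The vector $x_{-i}$ is $x$ without its $i$th coordinate, and $Q_i(\cdot\mid x_{-i})$ is the conditional law of that coordinate under $Q$.
Except in Section~\ref{sec:crypto}, runtime counts real arithmetic operations, elementary functions and uniform random variates at unit cost.
\par
\textit{Divergences.}
We use $\KL{Q}{P}=\Exp_Q[\log r]$ and $\DI{Q}{P}=\log\|r\|_\infty$.
Following Verd\'u and Weissman \cite{erasure}, the \emph{erasure divergence} is
\begin{align*}
\ER{Q}{P}=\sum_{i=1}^n \Exp_{Z\sim Q}\,\KL{Q_i(\cdot\mid Z_{-i})}{P_i}.
\end{align*}
For $P=\gamma_n$, we set
\begin{align*}
\FI{Q}{P}&=2\log e\int\|\nabla\sqrt r\|^2\,dP\\
&=\tfrac12\log e\cdot\Exp_Q\|\nabla\ln r\|^2,
\end{align*}
with the value $\infty$ unless $\sqrt r$ has a weak gradient in $L^2(P)$.
\par
\textit{Schemes and sample complexity.}
The samplers in \cite{fw} evaluate $r$ on i.i.d.\ proposals and return one of them.
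We allow much more.
\begin{definition}[Scheme]
\label{def:scheme}
Alice and Bob share a random variable $S$ that does not depend on the target.
Alice may use private randomness and adaptive queries of two kinds.
A \emph{sample query} returns a fresh draw from $Q$, and a \emph{density query} returns $r(x)$ at a point $x$ of her choice.
She sends a binary string $\sigma$, and Bob outputs a function $X$ of $(S,\sigma)$.
\begin{itemize}
\item The scheme has \textbf{sample complexity} $T$ if Alice never makes more than $T$ queries.
\item It is \textbf{$\epsilon$-approximate} on a class of targets if, for each $Q$ in the class, the law of $X$ is within $\epsilon$ of $Q$ in total variation.
\item Its \textbf{code length} at $Q$ is $\Exp|\sigma|$.
\end{itemize}
\end{definition}
Our constructions use prefix-free messages, but our lower bounds do not require this.
Private randomness of Bob's can be included in $S$.

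\section{Why measure the code length by Fisher information?}
\noindent
The three divergences are ordered:
\begin{align}
\KL{Q}{P}\le\ER{Q}{P}\le\FI{Q}{P}.
\label{eq:chain}
\end{align}
The first inequality is the tensorisation of entropy \cite{han} and holds for every product measure $P$.
The second, for $P=\gamma_n$, follows by applying the one-dimensional logarithmic Sobolev inequality of Gross \cite{gross} to each $Q_i(\cdot\mid x_{-i})$.
Together they form the usual proof of the $n$-dimensional inequality.
Their significance here is that the last two quantities are local: they depend only on how $r$ changes along a coordinate line through a typical sample.
That is information a fast encoder can obtain.
(The gap in the first inequality is the dual total correlation, which Li and El Gamal \cite{dtc} used to bound a different quantity, the exact common information.)
\par
For product targets, the first inequality is an equality.
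If $P=\gamma_n$ and $\ln r$ is $\ell$-Lipschitz, then $\FI{Q}{P}\le\frac12\ell^2\log e$, whatever the dimension or the number of modes.
\par
For a discrete example, let $P$ be uniform on $\{\pm1\}^n$ and let $r\propto e^{H}$ with $H(x)=\sum_{i<j}a_{ij}x_ix_j$.
If $h_i=\partial_iH$ is the local field, the divergence at site $i$, in nats, is
\begin{align*}
h_i\tanh h_i-\ln\cosh h_i\le\tfrac12h_i\tanh h_i,
\end{align*}
since $\tanh$ is odd and concave on $[0,\infty)$.
Now $\Exp_Q[h_i\tanh h_i]=\Exp_Q[h_ix_i]$ and $\sum_ih_ix_i=2H$, so the sum over sites has mean at most $\Exp_Q[H]=\Exp_Q[H]-\Exp_P[H]$.
Therefore
\begin{align*}
\ER{Q}{P}\le\KL{Q}{P}+\KL{P}{Q}
\end{align*}
for every zero-field Ising model, on any graph and at any temperature.

\section{Replacing selection by a Gibbs sweep}
\noindent
In this section, we show that the middle term of \eqref{eq:chain} is achievable in polynomial time.
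\begin{theorem}
\label{thm:sweep}
Let $\eta,\epsilon\in(0,1)$, and consider either setting:
\begin{enumerate}
\item[(a)] each $P_i$ has full support on at most $q$ symbols, $Q$ is arbitrary, and $\Lambda=\eta^{-1}\log(2nq/\epsilon)$;
\item[(b)] $P=\gamma_n$, the targets are those with $\FI{Q}{P}\le F$, and $\Lambda=\eta^{-1}\log(2n(F+1)/\epsilon)$.
\end{enumerate}
There is an $\epsilon$-approximate scheme with code length at most
\begin{align*}
(1+\eta)\,\ER{Q}{P}+\Oh(\Lambda).
\end{align*}
It makes one sample query and otherwise only evaluates an unnormalised ratio $\tilde r\propto r$.
On every input, in the class or not, it uses $2^{\Oh(\Lambda)}$ evaluations and operations and sends $\Oh(n\Lambda)$ bits.
All implied constants are absolute.
\end{theorem}
We first need a code for laws whose next-symbol conditionals are available.
Cutting such a law into blocks is standard \cite{havasi}, and ending a block when its likelihood ratio crosses a threshold adapts an idea of Barak, Braverman, Chen and Rao \cite{bbcr}.
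We prove the form we need.
\begin{lemma}
\label{lem:seq}
Let $P'=P'_1\otimes\dots\otimes P'_n$ give every symbol probability at least $1/w$, and put $\Lambda'=\eta^{-1}\log(2nw/\epsilon)$.
There is a code, depending only on $P',w,\eta,\epsilon$, that simulates any law $R$ on the same space with error at most $\epsilon$ and mean length at most $(1+\eta)\KL{R}{P'}+\Oh(\Lambda')$.
It always uses $2^{\Oh(\Lambda')}$ operations and evaluations of conditionals $R_i(\cdot\mid x_{<i})$, and sends $\Oh(n\Lambda')$ bits.
\end{lemma}
\begin{proof}
Set
\begin{gather*}
u=3+\log\big(wn\ln(2n/\epsilon)\big),\qquad b=1+(u+1)/\eta,\\
N=\lceil 2^bw\ln(2n/\epsilon)\rceil.
\end{gather*}
Suppose $x_{\le t}$ has been sent.
Along a continuation, the next block ends at the first $i>t$ at which
\begin{align*}
\rho=\prod_{j=t+1}^{i}\frac{R_j(x_j\mid x_{<j})}{P'_j(x_j)}
\end{align*}
is zero or at least $2^b$, or at $i=n$ if there is no such index.
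Each factor is at most $w$, so $\rho\le2^bw$ at the end of the block.
\par
Alice examines up to $N$ fresh shared continuations drawn from $P'$.
She cuts each at the end of its block and accepts it with probability $\rho/(2^bw)$.
A trial proposes and accepts a given block with probability $1/(2^bw)$ times its conditional $R$-probability.
Thus each trial succeeds with probability $1/(2^bw)$, and the first accepted block has the correct conditional law.
She sends its index and its endpoint.
If all $N$ trials fail, she sends an abort symbol and Bob outputs an arbitrary point.
There are at most $n$ blocks, so this has probability at most $n\exp(-N/(2^bw))\le\epsilon$.
\par
Each block costs $\lceil\log(Nn+1)\rceil\le b+u=(1+\eta)(b-1)$ bits.
Aborting can only reduce the number of blocks, so it suffices to bound the number $B$ of blocks in an exact draw from $R$.
Let $\rho_1,\dots,\rho_B$ be their ratios.
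Then $\log\rho_j\ge b$ for $j<B$.
Given the earlier blocks, the mean of $(-\log\rho_j)_+$ under $R$ equals the mean of $\rho_j(-\log\rho_j)_+$ under $P'$, which is less than $1$.
Therefore
\begin{align*}
\KL{R}{P'}=\Exp\sum_{j\le B}\log\rho_j\ge b(\Exp B-1)-\Exp B.
\end{align*}
The mean length is thus at most $(1+\eta)(\KL{R}{P'}+b)$.
Finally, $b=\Oh(\Lambda')$ and at most $n^2N$ conditionals are evaluated.
\end{proof}

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{Private $Z\sim Q$, ratio $\tilde r$, parameters $b,w,N$, shared $Y^{t,k}\sim P'$ for $0\le t<n$, $k\in[N]$}
$t\gets0$\;
\While{$t<n$}{
 \For{$k=1$ \KwTo $N$}{
  $z,\rho,i\gets Z,1,t$\;
  \While{$i<n$ \textnormal{and} $0<\rho<2^b$}{
   $i\gets i+1$, \ $z_i\gets Y^{t,k}_i$\;
   $\rho\gets\rho\cdot Q_i(z_i\mid z_{-i})/P'_i(z_i)$\;
  }
  \If{$\mathrm{Unif}(0,1)<\rho/(2^bw)$}{
   send $(k,i)$, set $Z,t\gets z,i$ and \textbf{break}\;
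  }
 }
 \lIf{no proposal was accepted}{abort}
}
\caption{Sweep coding on finite alphabets.}
\label{alg:sweep}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}(a)]
Let $P'_i$ be the mixture of $P_i$ and the uniform law with weights $n/(n+1)$ and $1/(n+1)$.
We may then take $w=(n+1)q$, and every law $\mu$ satisfies
\begin{align}
\KL{\mu}{P'_i}\le\KL{\mu}{P_i}+(\log e)/n.
\label{eq:smooth}
\end{align}
Alice privately draws $Z\sim Q$ and defines a law $R^Z$ by
\begin{align*}
R^Z_i(x\mid x_{<i})&=Q_i(x\mid x_{<i},Z_{>i})\\
&\propto\tilde r(x_{<i},x,Z_{>i})\,P_i(x).
\end{align*}
Each conditional takes at most $q$ evaluations of $\tilde r$.
She encodes a sample of $R^Z$ using Lemma~\ref{lem:seq}, as shown in Algorithm~\ref{alg:sweep}.
Bob's decoder does not depend on $Z$.
\par
Let $X\sim R^Z$ given $Z$.
Resampling one coordinate from its conditional law preserves $Q$, so by induction
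\begin{align}
(X_{\le i},Z_{>i})\sim Q\qquad(0\le i\le n).
\label{eq:invariance}
\end{align}
In particular, all the conditionals that Alice needs are defined and $X\sim Q$, so the error is at most $\epsilon$.
By the chain rule, \eqref{eq:smooth} and \eqref{eq:invariance},
\begin{align*}
\Exp\,\KL{R^Z}{P'}
&=\sum_{i}\Exp\,\KL{Q_i(\cdot\mid X_{<i},Z_{>i})}{P'_i}\\
&\le\ER{Q}{P}+\log e.
\end{align*}
Averaging the length bound of the lemma over $Z$ finishes the proof.
\end{proof}
For part (b), we run the same sweep on randomly shifted grids.
The Fisher bound alone controls the discretisation error, as we show in Appendix~\ref{app:gauss}.
\begin{remark}
The Gibbs sampler does not have to mix.
Bob's output may be very close to $Z$, and only its marginal law matters.
\end{remark}

\section{Extending the result of Flamich and Wells to smaller budgets}
\noindent
Let $P=\gamma_n$ and consider the class of targets with
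\begin{align*}
\KL{Q}{P}\le K\quad\text{and}\quad\FI{Q}{P}\le F.
\end{align*}
Let $L_\epsilon(n,K,F,T)$ be the infimum of the worst-case code length over $\epsilon$-approximate schemes for this class with sample complexity $T$.
By \cite{fw}, it is at most $K+\log(K+1)+\Oh(1)$ once $\log T\ge(K+\Oh(1))/\epsilon$.
Our main theorem describes what happens below this budget.
\begin{theorem}
\label{thm:main}
Fix $\epsilon\in(0,1)$ and $s\in[0,\infty)$.
Let $F\to\infty$, and let $n,K,T$ vary with $F$ so that
\begin{align*}
n\ge F^4,\quad \frac KF\to0,\quad\frac{\log T}{\log n}\to\infty,\quad\frac{\log T}{K}\to s.
\end{align*}
Then
\begin{align*}
\frac{L_\epsilon(n,K,F,T)}{F}\longrightarrow\big(1-\epsilon\,(s\vee1)\big)_+ .
\end{align*}
The upper bound is attained with a single sample query.
\end{theorem}
For example, take $n=F^4$ and $K=\log^2F$.
A code length of $\Oh(\log^2F)$ bits is then possible, yet every scheme with $2^K$ queries needs $(1-\epsilon-o(1))F$ bits on some target.
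\par
The hypotheses imply $K\to\infty$ and $\log n=o(\log T)$, as well as $\log T=o(F)$.
We write $\theta_0=1/(s\vee1)$.
\par
\textit{Achievability.}
We split the target into a part that rejection sampling can reach and a remainder, which we send by a sweep.
A hard threshold on $r$ could make the Fisher information of the remainder infinite, so we subtract a constant from $\sqrt r$ instead.
\begin{proof}[Proof of the upper bound]
Fix $\alpha\in(0,\epsilon/4)$.
Put $N=\lfloor T/2\rfloor$, $V=\alpha N$, $W=\alpha^2N$ and
\begin{align*}
r_1=(\sqrt r-\sqrt W)_+^2,\quad r_0=r-r_1,\quad\theta=\int r_1\,dP.
\end{align*}
Since $\Exp_Q[(\log r)_+]\le K+1$, Markov's inequality gives
\begin{align}
\theta\le Q(r>W)\le1\wedge\frac{K+1}{\log W}=\theta_0+o(1),
\label{eq:theta}
\end{align}
uniformly over the class.
Alice draws $Z\sim Q$.
She chooses branch $1$ with probability $r_1(Z)/r(Z)$ and branch $0$ otherwise, and tells Bob her choice.
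Let $\widetilde Q_j(E)$ be the probability that she chooses branch $j$ and Bob's output lies in $E$.
\par
In branch $0$, she examines up to $N$ shared proposals from $P$, accepting $x$ with probability $(r_0(x)\wedge V)/V$.
She sends the first accepted index or an abort symbol, which costs $\lceil\log(N+1)\rceil=o(F)$ bits.
Let $\mu=\int(r_0\wedge V)\,dP$.
The branch has probability $1-\theta\ge\mu$, so
\begin{align*}
\widetilde Q_0(E)\ge(1-e^{-\mu N/V})\int_E(r_0\wedge V)\,dP.
\end{align*}
We have $r_0\le2\sqrt{Wr}$, and hence $(r_0-V)_+\le r_0^2/(4V)\le Wr/V$.
It follows that
\begin{align}
\int_Er_0\,dP-\widetilde Q_0(E)\le\frac WV+\mu e^{-\mu N/V}\le2\alpha.
\label{eq:light}
\end{align}
\par
In branch $1$, the sample $Z$ has conditional law $Q^{(1)}=r_1P/\theta$.
Since $\|\nabla\sqrt{r_1}\|\le\|\nabla\sqrt r\|$ almost everywhere,
\begin{align*}
\FI{Q^{(1)}}{P}\le F/\theta.
\end{align*}
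Alice aborts with probability $\nu=1\wedge((\epsilon-4\alpha)/\theta_0)$.
Otherwise she runs the scheme of Theorem~\ref{thm:sweep}(b) with sample $Z$, ratio $\tilde r=r_1$, Fisher bound $nF$, and both accuracy parameters equal to $\alpha$.
She does not need to know $\theta$.
Here $\Lambda=\Oh(\alpha^{-1}\log n)$, so both branches eventually respect the budget $T$.
\par
If $\theta\ge1/n$, the Fisher bound is valid.
By \eqref{eq:chain}, this branch then adds at most $(1-\nu)(1+\alpha)F+\Oh(\Lambda)$ to the code length, and
\begin{align}
\int_Er_1\,dP-\widetilde Q_1(E)\le\theta\nu+\alpha.
\label{eq:heavy}
\end{align}
If $\theta<1/n$, the branch adds at most $\theta\cdot\Oh(n\Lambda)=\Oh(\Lambda)$, and \eqref{eq:heavy} holds trivially once $n\ge1/\alpha$.
\par
By \eqref{eq:theta}--\eqref{eq:heavy}, the total error is at most $\epsilon-\alpha+o(1)$.
The code length is at most $(1-\nu)(1+\alpha)F+o(F)$.
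Letting $\alpha\to0$ gives the claim.
\end{proof}

\textit{Hidden sets.}
The converse starts from a discrete problem in which Alice's samples have no short descriptions and she cannot find other valid outputs.
The argument is in the spirit of the oracle lower bounds for lossless compression by Goldberg and Sipser \cite{gs} and Wee \cite{wee}.
\begin{lemma}
\label{lem:hidden}
Let $k,m,T$ be positive integers with $k\le m$ and $t=\lceil\log T\rceil\le m$.
Let $A$ be a uniformly random subset of $[2^m]$ of size $2^{m-k}$.
Suppose Alice makes at most $T$ queries, each of which either tests membership in $A$ or draws a uniform element of $A$.
If Bob's output lies in $A$ with probability at least $p_0$, then
\begin{align*}
\Exp|\sigma|\ge\big(p_0-(T+1)2^{-k}\big)(m-t)-2.
\end{align*}
\end{lemma}
\begin{proof}
Give Alice $T$ independent uniform elements of $A$ in advance, and call the set of these elements $A_0$.
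Let her make one extra membership query, at Bob's output.
Condition on $S$ and her private randomness.
Messages of fewer than $\ell$ bits decode into a fixed set $C$ of size less than $2^\ell$.
Each sample is marginally uniform on $[2^m]$, so $A_0$ meets $C$ with probability at most $2^{t+\ell-m}$.
\par
Given the samples, $A$ is uniform among the sets of its size that contain $A_0$.
Each point outside $A_0$ therefore lies in $A$ with probability at most $2^{-k}$.
Consider the run in which all membership queries outside $A_0$ are answered negatively.
It queries at most $T+1$ points, all determined by the samples, and the true run differs from it only if one of them lies in $A\setminus A_0$.
Thus Alice queries a point of $A\setminus A_0$ with probability at most $(T+1)2^{-k}$.
\par
If the output lies in $A$ and $|\sigma|<\ell$, then one of these two events has occurred.
Hence
\begin{align*}
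\Prob[|\sigma|\ge\ell]\ge p_0-(T+1)2^{-k}-2^{t+\ell-m}.
\end{align*}
Summing over $\ell=1,\dots,m-t$ proves the lemma.
\end{proof}

\textit{Moving to Gaussian space.}
We represent the $2^m$ labels by densities with disjoint supports.
By \eqref{eq:chain}, their average Fisher cost is at least $m$ bits.
The next lemma, proved in Appendix~\ref{app:packing}, nearly attains this bound while keeping the densities within a constant factor of the smallest possible height.
\begin{lemma}
\label{lem:packing}
For every $\delta>0$ there are constants $c,m_0>0$ such that the following holds for all integers $m\ge m_0$ and $n\ge m^3$.
There are closed sets $\Omega_j\subset\Reals^n$, $j\in[2^m]$, at positive distance from one another, and Lipschitz functions $\phi_j\ge0$ vanishing outside $\Omega_j$, with
\begin{gather*}
\int\phi_j^2\,d\gamma_n=1,\qquad\phi_j^2\le2^{m+c},\\
\FI{\phi_j^2\gamma_n}{\gamma_n}\le(1+\delta)m.
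\end{gather*}
\end{lemma}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We may assume $\epsilon<\theta_0$.
Fix $\theta\in(\epsilon,\theta_0)$ and $\delta>0$, take $c$ from Lemma~\ref{lem:packing}, and set
\begin{align*}
m=\Big\lfloor\frac{F}{(1+\delta)\theta}\Big\rfloor,\qquad k=\Big\lfloor\frac K\theta-c\Big\rfloor.
\end{align*}
Both lemmas apply when $F$ is large.
For $A\subset[2^m]$ of size $2^{m-k}$, define $Q_A$ by the density ratio
\begin{align*}
r_A=1-\theta+\theta g_A,\qquad g_A=\frac1{|A|}\sum_{j\in A}\phi_j^2.
\end{align*}
The supports are disjoint, so $g_A\le2^{k+c}$, and convexity gives $\KL{Q_A}{P}\le\theta(k+c)\le K$.
Also, $\sqrt{g_A}=|A|^{-1/2}\sum_{j\in A}\phi_j$ and $\|\nabla\sqrt{r_A}\|\le\sqrt\theta\,\|\nabla\sqrt{g_A}\|$.
Hence $\FI{Q_A}{P}\le\theta(1+\delta)m\le F$, and every $Q_A$ is in the class.
\par
Take any $\epsilon$-approximate scheme with sample complexity $T$.
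A sample from $Q_A$ can be generated from one uniform element of $A$.
A value $r_A(x)$ can be computed from one membership query, because $x$ lies in at most one $\Omega_j$.
Let Bob replace his output by $j$ if it lies in $\Omega_j$, and by an arbitrary label if there is no such $j$.
Since $Q_A(\bigcup_{j\in A}\Omega_j)\ge\theta$, this label lies in $A$ with probability at least $\theta-\epsilon$.
\par
We have $s<1/\theta$ and $K\to\infty$, so $(T+1)2^{-k}\to0$.
By Lemma~\ref{lem:hidden}, the code length averaged over $A$ is at least
\begin{align*}
(\theta-\epsilon-o(1))\,m=\Big(\frac{1-\epsilon/\theta}{1+\delta}-o(1)\Big)F.
\end{align*}
Now let $\delta\to0$ and $\theta\to\theta_0$.
\end{proof}
\begin{remark}
One membership query determines $r_A$ on a neighbourhood of $x$, so the lower bound survives if density queries also return derivatives.
The proof also shows that the single sample in our schemes is necessary.
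Without sample queries, Bob's label lies in $A$ with probability at most $(T+1)2^{-k}$.
For $s<1/\epsilon$ there is then no $\epsilon$-approximate scheme of any length.
\end{remark}

\section{Complementing a result of Agustsson and Theis}
\label{sec:crypto}
\noindent
Could Alice beat the Fisher bound by reading a description of the target instead of querying it?
The hardness results in \cite{at,fw} give her such a description, but their targets are hard to sample.
We now show that the bound is sharp for explicit targets that are easy to sample.
\par
We use groups $\Grp_1,\Grp_2$ of prime order $p\to\infty$ with a non-degenerate bilinear pairing, whose operations take time polynomial in $\log p$.
The \emph{SXDH assumption} states that the decisional Diffie--Hellman problem is hard in both groups.
We call the groups \emph{compact} if the elements of $\Grp_1$ are represented by unique, efficiently recognisable strings of $(1+o(1))\log p$ bits.
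Barreto--Naehrig curves \cite{bn} are the standard candidates.
Here, a polynomial-time scheme is one in which Alice computes $\sigma$, and Bob computes his output to any fixed precision, in polynomially many bit operations.
\begin{theorem}
\label{thm:crypto}
Assume SXDH for a sequence of compact groups, and fix $\delta,\epsilon\in(0,1)$.
There are dimensions $n=\Theta(\log^2p)$, numbers $F=\Theta(n)$, and targets $Q_y$ on $\Reals^n$, indexed by an efficiently samplable string $y$, with the following properties.
\begin{enumerate}
\item Given $y$, one can sample from $Q_y$ and evaluate $dQ_y/d\gamma_n$ to polynomially many digits in polynomial time.
\item For large $n$ and all $y$, we have $\DI{Q_y}{\gamma_n}\le\delta F$ and $\FI{Q_y}{\gamma_n}\le F$.
\item Every $\epsilon$-approximate polynomial-time scheme in which Alice receives $y$ has code length, averaged over $y$, at least $(1-\epsilon-\delta)F$ for large $n$.
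\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:crypto}.
It replaces the hidden set by a coset of a hyperplane that cannot be told apart from a coset of a line.
This kind of switch is borrowed from the lossy functions of Peikert and Waters \cite{pw}.

\section{Discussion and Future Work}
\noindent
Given access to the density, channel simulation at the Fisher rate is as easy as sampling, up to a polynomial overhead.
At smaller rates it is much harder in the worst case, and Theorem~\ref{thm:main} gives the exponent of the number of queries needed at each rate.
A fast scheme that does better must use structure beyond a sampler, a density and bounds on the two divergences.
\par
Our lower bounds are minimax statements.
Particular targets, such as narrow product Gaussians, can be coded quickly at rates far below their Fisher information.
The runtime in Theorem~\ref{thm:sweep} is a polynomial of degree $\Oh(1/\eta)$, and a practical scheme would need a faster code in place of Lemma~\ref{lem:seq}.
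We also leave open the trade-off when $K$ is comparable to $F$, or when the dimension is comparable to $F$.

\appendices

\section{The sweep for a Gaussian coding distribution}
\label{app:gauss}
\noindent
We prove Theorem~\ref{thm:sweep}(b).
Let $f$ be the Lebesgue density of $Q$, and let $Z\sim Q$.
\par
\textit{Two moment bounds.}
The variational formula for relative entropy and \eqref{eq:chain} give
\begin{align*}
\tfrac14\Exp Z_i^2\le F\ln2+\ln\int e^{x^2/4}\,d\gamma_1\le F+1.
\end{align*}
Since $\partial_if=(\partial_i\ln r-x_i)f$ and $\Exp_Q\|\nabla\ln r\|^2\le2F$, the Cauchy--Schwarz inequality yields
\begin{align*}
\int|\partial_if|\le\sqrt{2F}+2\sqrt{F+1}\le4\sqrt{F+1}.
\end{align*}
In particular, almost every conditional law $Q_i(\cdot\mid x_{-i})$ has an absolutely continuous density.
\par
\textit{The grids.}
Put
\begin{align*}
\zeta=\frac{\epsilon}{2n^2},\quad a=\Big\lceil\frac{4\sqrt{F+1}}{\zeta}\Big\rceil,\quad h=\frac1a,\quad I=[-a,a).
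\end{align*}
For $u\in[0,h)$, the grid $G_u=(u+h\Ints)\cap I$ has $q=2a^2$ points.
Define the \emph{offset} of $x\in\Reals$ to be $x\bmod h$ if $x\in I$, and a symbol $\bot$ otherwise.
Under any density $g$, the conditional law of $x$ given an offset $u\ne\bot$ is proportional to $g$ on $G_u$.
\par
If $g$ is absolutely continuous, then $x\bmod h$ has density $\sum_kg(u+kh)$.
On $[0,h)$, this function has mean $1/h$ and oscillation at most $\int|g'|$.
The law of the offset is therefore within
\begin{align*}
\frac h2\int|g'|+\int_{I^c}g
\end{align*}
of the uniform law on $[0,h)$ in total variation.
When $g$ is the density of $Q_i(\cdot\mid Z_{-i})$, the mean of this quantity is at most
\begin{align}
\frac{2\sqrt{F+1}}{a}+\frac{4(F+1)}{a^2}\le\frac\zeta2+\frac{\zeta^2}4\le\zeta.
\label{eq:offset}
\end{align}
\par
\textit{The scheme.}
The parties share independent uniform offsets $U_1,\dots,U_n\in[0,h)$.
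The $i$th alphabet is $G_{U_i}$.
Let $P^u$ be the law on $G_u$ proportional to $\varphi$, and obtain $P'_i$ from $P^{U_i}$ by mixing with the uniform law as in part (a), so that $w=(n+1)q$.
Alice draws $Z\sim Q$ and defines $R=R^{Z,U}$ by
\begin{align*}
R_i(x\mid x_{<i})\propto\tilde r(x_{<i},x,Z_{>i})\,\varphi(x),\qquad x\in G_{U_i}.
\end{align*}
If all these weights vanish, she uses $P^{U_i}$ instead.
She encodes a sample of $R$ by Lemma~\ref{lem:seq} with error $\epsilon/2$.
As $q$ is polynomial in $n$, $F+1$ and $1/\epsilon$, the bounds claimed for every input follow from that lemma.
\par
\textit{The error.}
Let $X\sim R$ given $(Z,U)$.
Let $X^*$ be the result of an exact Gibbs sweep from $Z$, and let $U_i^*$ be the offset of $X_i^*$.
At step $i$, each process first draws an offset and then draws a point given that offset.
If the histories and the offsets agree, the points have the same law.
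Couple the offsets maximally at each step, and the points identically, until the first disagreement.
The exact sweep satisfies \eqref{eq:invariance}, so by \eqref{eq:offset} the first disagreement occurs at step $i$ with probability at most $\zeta$.
Hence the event $\mathcal G=\{(U,X)=(U^*,X^*)\}$ fails with probability at most $n\zeta$.
Since $X^*\sim Q$, the total error is at most $\epsilon/2+n\zeta\le\epsilon$.
\par
\textit{The code length.}
By the chain rule, $\Exp\,\KL{R}{P'}=\sum_i\Exp\kappa_i$, where
\begin{align*}
\kappa_i=\KL{R_i(\cdot\mid X_{<i})}{P'_i}\in[0,\log w].
\end{align*}
The complement of $\mathcal G$ contributes at most $n^2\zeta\log w\le\log w$ to the sum.
\par
Write $\mu_i=Q_i(\cdot\mid X^*_{<i},Z_{>i})$, and let $\mu_i^u$ be $\mu_i$ conditioned on offset $u$.
On $\mathcal G$, inequality \eqref{eq:smooth} gives
\begin{align*}
\kappa_i\le\Ind[U_i^*\ne\bot]\,\KL{\mu_i^{U_i^*}}{P^{U_i^*}}+(\log e)/n.
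\end{align*}
Now $P^u$ is $\gamma_1$ conditioned on offset $u$.
Applying the chain rule to the offset, we see that the first term on the right, which is nonnegative, has mean at most $\Exp\,\KL{\mu_i}{\gamma_1}$.
Summing and using \eqref{eq:invariance},
\begin{align*}
\Exp\,\KL{R}{P'}\le\ER{Q}{P}+\log e+\log w.
\end{align*}
Lemma~\ref{lem:seq} now gives the stated code length.
\qed

\section{Disjoint densities with nearly minimal Fisher information}
\label{app:packing}
\noindent
We prove Lemma~\ref{lem:packing}.
We place a sine profile in a thin slab along each of $M=2^m$ nearly orthogonal directions, and cut it off near the other slabs.
Squared sine densities play a related role in the foams of Kindler, O'Donnell, Rao and Wigderson \cite{korw}.
\par
\textit{Construction.}
Choose constants $\omega$ large and $\beta\in(0,1)$ small so that
\begin{align}
\frac{\big(\sqrt{1+4\pi^2/\omega^2}+2\sqrt\beta\big)^2}{1-\beta}<1+\delta,
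\label{eq:constants}
\end{align}
and let $\lambda=e^{-8}\beta$.
All limits below are as $m\to\infty$ and are uniform in $n$ and $j$.
\par
There are unit vectors $v_1,\dots,v_M\in\Reals^n$ with $|\langle v_i,v_j\rangle|\le2/m$ for $i\ne j$.
Indeed, by Hoeffding's inequality, independent uniform points of $\{\pm n^{-1/2}\}^n$ fail this with probability less than $M^2e^{-2n/m^2}\le4^me^{-2m}<1$.
Define $\tau>0$ by $\varphi(\tau)/\tau=\lambda/M$, so that $\tau^2=(2\ln2+o(1))m$.
Put
\begin{align*}
u_j(x)=\tau(\langle v_j,x\rangle-\tau),\qquad\bar u_j=\max_{i\ne j}u_i.
\end{align*}
Both functions are $\tau$-Lipschitz.
The closed sets
\begin{align*}
\Omega_j=\{u_j\ge0,\ \bar u_j\le-1\}
\end{align*}
are therefore at distance at least $1/\tau$ from one another.
Let
\begin{align*}
\psi(u)=e^{u/2}\sin(\pi u/\omega)\,\Ind[0\le u\le\omega].
\end{align*}
Let $\chi$ equal $1$ on $(-\infty,-2]$, equal $0$ on $[-1,\infty)$, and be linear in between.
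With $\|\cdot\|_2$ the norm of $L^2(\gamma_n)$, define
\begin{align*}
\xi_j=\psi(u_j)\,\chi(\bar u_j),\qquad\phi_j=\xi_j/\|\xi_j\|_2.
\end{align*}
The function $\xi_j$ is Lipschitz and vanishes outside $\Omega_j$.
We show below that its norm is positive.
\par
\textit{One slab.}
Under $\gamma_n$, the variable $u_j$ has density
\begin{align}
\frac1\tau\varphi\Big(\tau+\frac u\tau\Big)=\frac\lambda Me^{-u-u^2/(2\tau^2)}.
\label{eq:udensity}
\end{align}
Integrating over $[0,\omega]$, we obtain
\begin{align}
\|\psi(u_j)\|_2^2&=(1+o(1))\frac{\lambda\omega}{2M},\label{eq:psi}\\
\|\psi'(u_j)\|_2^2&=(1+o(1))\frac{\lambda\omega}{2M}\Big(\frac14+\frac{\pi^2}{\omega^2}\Big).\label{eq:dpsi}
\end{align}
\par
\textit{The other slabs.}
Take $m$ so large that $\omega\vee8<\tau^2\le3m/2$.
Condition on a value of $u_j$ in $[0,\omega]$, so that $0\le\langle v_j,x\rangle\le2\tau$.
For $i\ne j$, the variable $\langle v_i,x\rangle$ is then Gaussian with variance at most $1$ and mean at most $4\tau/m\le6/\tau$.
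The event $u_i>-2$ means $\langle v_i,x\rangle>\tau-2/\tau$.
Its conditional probability is thus at most $\gamma_1((\tau-8/\tau,\infty))$, which by \eqref{eq:udensity} is at most $e^8\lambda/M$.
A union bound gives
\begin{align}
\Prob[\bar u_j>-2\mid u_j=u]\le\beta\qquad(0\le u\le\omega).
\label{eq:others}
\end{align}
\par
\textit{Conclusion.}
By \eqref{eq:others}, $\|\xi_j\|_2^2\ge(1-\beta)\|\psi(u_j)\|_2^2$.
Together with \eqref{eq:psi}, this shows that for large $m$,
\begin{align*}
\phi_j^2\le\frac{4e^\omega}{(1-\beta)\lambda\omega}\,M,
\end{align*}
which defines $c$.
Almost everywhere, we have
\begin{align*}
\|\nabla\xi_j\|\le\tau|\psi'(u_j)|+\tau\,\psi(u_j)\,\Ind[\bar u_j>-2].
\end{align*}
Minkowski's inequality and \eqref{eq:others} give
\begin{align*}
\|\nabla\xi_j\|_2\le\tau\|\psi'(u_j)\|_2+\tau\sqrt\beta\,\|\psi(u_j)\|_2.
\end{align*}
Using \eqref{eq:psi}, \eqref{eq:dpsi} and $2\tau^2\log e=(4+o(1))m$, we find that $2\log e\,\|\nabla\phi_j\|_2^2$ is at most $(1+o(1))m$ times the left side of \eqref{eq:constants}.
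For large $m$, this is at most $(1+\delta)m$.
\qed

\section{Explicit targets that require the Fisher rate}
\label{app:crypto}
\noindent
We prove Theorem~\ref{thm:crypto}.
For a matrix $\mathbf C$ over $\Ints_p$, let $[\mathbf C]_i$ be the matrix obtained by raising a fixed generator of $\Grp_i$ to each entry.
We use the following result \cite[Lemma~1]{bhho}.
If the decisional Diffie--Hellman problem is hard in $\Grp_i$, then for matrices of a given polynomial size, $[\mathbf C]_i$ with $\mathbf C$ uniform of one positive rank is computationally indistinguishable from $[\mathbf C]_i$ with $\mathbf C$ uniform of any other positive rank.
\par
\textit{The index.}
Let $d=\lceil\log p\rceil$.
Let $\mathcal D_{a,b}$ be the law of
\begin{align*}
y=([\mA]_2,[\mB]_1,[z]_1).
\end{align*}
Here $(\mA,\mB)$ is uniform among pairs of $d\times d$ matrices of ranks $a$ and $b$ with $\mA\mB=0$, and $z\in\Ints_p^d$ is independent and uniform.
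Set
\begin{align*}
C_y=\{[x]_1:\mA(x-z)=0\}\subset\Grp_1^d.
\end{align*}
For any ranks, the pairing lets us test membership in $C_y$ given $y$.
\par
The laws $\mathcal D_{1,d-1}$ and $\mathcal D_{1,1}$ are indistinguishable.
To see this, draw $z$ and a uniform $\mA$ of rank one, and let the columns of $\mathbf N$ be a basis of $\ker\mA$.
Given $[\mathbf C]_1$ for a uniform $(d-1)\times d$ matrix of rank $d-1$ or $1$, compute $[\mB]_1=[\mathbf N\mathbf C]_1$.
This produces the first law or the second, respectively.
The transposed argument in $\Grp_2$, with $\mB$ drawn first, shows that $\mathcal D_{1,1}$ and $\mathcal D_{d-1,1}$ are indistinguishable.
\par
We take $y\sim\mathcal D_{1,d-1}$ as the index.
Then $|C_y|=p^{d-1}$, and $[z+\mB v]_1$ with $v$ uniform in $\Ints_p^d$ is a uniform element of $C_y$.
\par
\textit{The targets.}
Apply Lemma~\ref{lem:packing} with $\delta/2$ in place of $\delta$, with a constant $m\ge m_0\vee(2c/\delta)$, and in dimension $m^3$.
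Take $\omega$ and $\beta$ rational in its proof.
Pad the string representing $g\in\Grp_1^d$ with zeros and cut it into labels $j_1(g),\dots,j_B(g)\in[2^m]$.
By compactness, $mB=(1+o(1))\,d\log p$.
Let $n=Bm^3$ and $F=(1+\delta/2)mB$.
For $x=(x^1,\dots,x^B)$ with $x^t\in\Reals^{m^3}$, define
\begin{align*}
\frac{dQ_y}{d\gamma_n}(x)=p^{1-d}\sum_{g\in C_y}\prod_{t=1}^B\phi^2_{j_t(g)}(x^t).
\end{align*}
At most one term is nonzero.
If $x^t\in\Omega_j$, then $u_j(x^t)$ exceeds every other $u_i(x^t)$ by at least $1$, so the candidate $g$ can be read from $x$ at a fixed precision.
The $\phi_j$ are a fixed finite collection of explicit functions in a fixed dimension, so the first claim follows.
By disjointness and additivity over blocks, $\FI{Q_y}{\gamma_n}\le F$.
Moreover, for large $n$,
\begin{align*}
\DI{Q_y}{\gamma_n}&\le(m+c)B-(d-1)\log p\\
&\le(\delta/2+o(1))\,mB\le\delta F.
\end{align*}
This is the second claim.
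\par
\textit{The lower bound.}
Let $\ell=\lfloor(d-1)\log p-\log d\rfloor$.
Given an $\epsilon$-approximate polynomial-time scheme, consider the following polynomial-time test on $y$.
Run the scheme, rejecting if it exceeds its time bound, and read a candidate $g$ from Bob's output.
Accept if $|\sigma|<\ell$ and $g\in C_y$.
\par
For $y\sim\mathcal D_{1,d-1}$, the test accepts with probability at least $1-\epsilon-\Prob[|\sigma|\ge\ell]$.
For $y\sim\mathcal D_{d-1,1}$, condition on $S$.
Messages of fewer than $\ell$ bits give fewer than $2^\ell$ candidates, and this list does not depend on $y$.
Now $|C_y|=p$ and $z$ is uniform, so each candidate lies in $C_y$ with probability $p^{1-d}$.
The test therefore accepts with probability at most $2^\ell p^{1-d}\le1/d$.
\par
The two laws are indistinguishable, so $\Prob[|\sigma|\ge\ell]\ge1-\epsilon-o(1)$ under $\mathcal D_{1,d-1}$.
Since $\ell=(1-o(1))F/(1+\delta/2)$, we conclude that $\Exp|\sigma|\ge(1-\epsilon-\delta)F$ for large $n$.
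\qed

\end{document}
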